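\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\ub}{\underline{b}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{Exact rates of Gaussian approximation for high-dimensional U-statistics with heavy-tailed kernels of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

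\begin{abstract}
This paper determines, up to absolute constants, the worst-case error of the Gaussian approximation over hyperrectangles for a non-degenerate U-statistic in $\R^d$. The order $r$ may be any integer between $2$ and $n$, the covariance matrix may be singular, and the kernel may have infinite variance. Suppose that, in the supremum norm, the first-order projection of the kernel has $L^q$ norm at most $B_n$, and the kernel lies within $L^p$ distance $\sqrt r D_n$ of an additive kernel, where $4/3\le p\le 2\le q\le\infty$. We show that the worst-case error is of order
\[
\min\Big\{1,\ B_n\ell\,(\ell/n)^{1/2-1/q}+D_n\ell\,(r\ell/n)^{3/2-2/p}\Big\},\qquad \ell=\log(2d).
\]
The first term is the known rate for sums. The second is the exact cost of nonlinearity, and moments beyond the second do not reduce it. For fixed order and a bounded projection, the approximation is uniformly valid if and only if $\log d=o(n^{(3p-4)/(5p-4)})$. The rate $n^{-1/2}$ requires two moments of the kernel in every dimension $d\ge2$, whereas $5/3$ moments suffice for $d=1$. The proof rests on a Berry--Esseen inequality over hyperrectangles for general nonlinear statistics and on a maximal inequality for Hoeffding components of all orders.
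\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent and identically distributed (iid) elements of a measurable space $\mathcal X$. For $2\le r\le n$, a symmetric and integrable kernel $h:\mathcal X^r\to\R^d$ defines the U-statistic
\[
U_n=\binom nr^{-1}\sum_{1\le i_1<\dots<i_r\le n}h(X_{i_1},\dots,X_{i_r}).
\]
Put $\theta=\E U_n$, $g(x)=\E h(x,X_2,\dots,X_r)-\theta$ and $\Gamma=\Cov(g(X_1))$. We compare $T_n=\sqrt n(U_n-\theta)/r$ with $Y\sim N(0,\Gamma)$ in the distance
\[
\rho^{re}(T_n,Y)=\sup_{A\in\mathcal A^{re}}|\Prob(T_n\in A)-\Prob(Y\in A)|,
\]
where $\mathcal A^{re}$ consists of all products of $d$ closed, possibly unbounded, intervals. For $r=2$, Chen \cite[Theorem 2.1]{chen2018} proved that
\begin{equation}\label{eqn:chen}
\rho^{re}(T_n,Y)\le C\Big(\frac{B_n^2\log^7(nd)}{n}\Big)^{1/6}+C\Big(\frac{B_n^2\log^3(nd)}{n^{1-2/q}}\Big)^{1/3}.
\end{equation}
Here $B_n$ controls the third and fourth moments of each $h_m$ and the $L^q$ norm of $\max_m|h_m|$ for some $q\ge4$. The last term is absent for sub-exponential kernels. This bound measures the kernel $h$ and its projection $g$ on one scale. In the following examples they behave very differently.

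\begin{exmp}\label{exmp:subsample}
Let $h_m$ be the prediction at the $m$-th of $d$ query points made by an algorithm trained on $r$ observations. Then $U_n$ aggregates the algorithm over subsamples, as a random forest does. The order $r$ grows with $n$, and $\Var(h_m)\ge r\Var(g_m)$.
\end{exmp}

\begin{exmp}\label{exmp:riesz}
Let $\mathcal X=\R^k$ and $h_m(x,y)=a_m(x,y)|x-y|^{-\alpha}$, where $0<\alpha<k$ and the weights $a_m$ are symmetric with $|a_m|\le1$. Then $U_n$ is a vector of weighted Riesz energies. If $X_1$ has a bounded density, then $g$ is bounded, but $h$ in general has moments only of order less than $k/\alpha$.
\end{exmp}

The question studied here is: \emph{what is the exact cost of the nonlinear part of a U-statistic, as a function of the sample size, the dimension, the order and the moments of the kernel?}

Our first contribution is an answer up to absolute constants. Section \ref{sec:GA} gives an upper bound on $\rho^{re}(T_n,Y)$ and a matching lower bound for all $n\ge r\ge2$, all $d\ge2$ and all moment exponents $p\ge4/3$ of the kernel. The upper bound improves both cases of (\ref{eqn:chen}) under weaker assumptions. The lower bound identifies a range of heavy-tailed kernels in which the degenerate part alone determines the rate and the admissible dimension.

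Our second contribution is a Berry--Esseen inequality over hyperrectangles for a sum plus an arbitrary perturbation (Section \ref{sec:nonlinear}). The bound is linear in the size of the perturbation and places no restriction on the correlations. To apply it, we prove a maximal inequality for all Hoeffding components that needs only a $p$-th moment of the kernel (Section \ref{subsec:maximal}). Section \ref{sec:apps} returns to the two examples.

\medskip
\emph{Relation to the existing literature.} For sums of independent vectors, the rate $n^{-1/6}$ of \cite{cck2017} was improved, up to logarithms, to $n^{-1/4}$ in \cite{cckk2022}, to $n^{-1/3}$ in \cite{gaozhang}, and to $n^{-1/2}$ in \cite{cckk2026,lopesmasini}. Chernozhukov, Chetverikov, Kato and Koike \cite{cckk2026} obtained the sharp rates for bounded summands and for polynomial moment envelopes. We use their theorem for bounded summands, which is stated as (\ref{eqn:cckk}) below.

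High-dimensional U-statistics of higher or growing order were studied in \cite{chenkato2019,sck2019,rs,minskeryao}. The closest work is by Ritzwoller and Syrgkanis \cite{rs}. They bound the H\'ajek remainder for sub-exponential kernels of growing order and deduce a Gaussian approximation at a fourth-root rate. Imai and Koike \cite{imaikoike} obtain fourth-root bounds for kernels of fixed order with four moments. They also cover degenerate kernels, which we do not. The sharp moment conditions for $d=1$ are classical \cite{friedrich,bgz}. The bootstrap, which is the other subject of \cite{chen2018}, is not treated here.

\medskip
\emph{Notations and definitions.} Throughout, $d\ge2$, $\ell=\log(2d)>1$, $[n]=\{1,\dots,n\}$, $X_I=(X_i)_{i\in I}$ and $X_1^r=X_{[r]}$. The $\kappa$-norm of a real or complex vector $x$ is $|x|_\kappa$. For a random vector $\xi$, we write $\|\xi\|_p$ for the $L^p$ norm of $|\xi|_\infty$, and we abbreviate $\|h\|_p=\|h(X_1^r)\|_p$ and $\|g\|_q=\|g(X_1)\|_q$. The Gaussian width of a covariance matrix $\Sigma$ with positive diagonal is
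\[
w(\Sigma)=\E\max_m|Z_m|/\Sigma_{mm}^{1/2},\qquad Z\sim N(0,\Sigma).
\]
It satisfies $\sqrt{2/\pi}\le w(\Sigma)\le\sqrt{2\ell}$. Unless a dependence is indicated, $c$ and $C$ are positive absolute constants that may vary between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Gaussian approximation}\label{sec:GA}

Let $q\in[2,\infty]$, $p\in[4/3,\infty]$, $B_n\ge1$, $D_n\ge1$ and $1\le w_n\le\sqrt{2\ell}$. We work with the following conditions.
\begin{itemize}
\item[(M.1)] $\E g_m^2(X_1)\ge\ub>0$ for $m=1,\dots,d$.
\item[(W)] $w(\Gamma)\le w_n$.
\item[(G)] $\|g\|_q\le B_n$.
\item[(H)] $\|h(X_1^r)-\sum_{i=1}^ru(X_i)\|_p\le\sqrt r\,D_n$ for some integrable $u:\mathcal X\to\R^d$.
\end{itemize}
Condition (W) always holds with $w_n=\sqrt{2\ell}$. As in \cite{cckk2026}, it records the gain from strongly dependent coordinates. With $u=0$, (H) is a moment condition on the kernel itself. The factor $\sqrt r$ is the natural normalization in view of Example \ref{exmp:subsample}. Write $\bar p=p\wedge2$ and
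\[
\varpi_{1,n}=B_nw_n\ell^{1/2}\Big(\frac{\ell}{n}\Big)^{1/2-1/q},\qquad
\varpi_{2,n}=D_nw_n\ell^{1/2}\Big(\frac{r\ell}{n}\Big)^{3/2-2/\bar p}.
\]

\begin{thm}[{\bf Main result I}: Gaussian approximation for U-statistics of arbitrary order]\label{thm:upper}
Under (M.1), (W), (G) and (H),
\[
\rho^{re}(T_n,Y)\le C(\ub)\{\varpi_{1,n}+\varpi_{2,n}\},
\]
where $C(\ub)$ depends only on $\ub$. In particular, it does not depend on $r$, $p$ or $q$.
\end{thm}

Let $\cR_n$ be the supremum of $\rho^{re}(T_n,Y)$ over all sample spaces, distributions and $\R^d$-valued kernels of order $r$ that satisfy these four conditions with $\ub=1$.

\begin{thm}[{\bf Main result II}: the exact rate]\label{thm:lower}
For all $n\ge r\ge2$, $d\ge2$ and all values of the parameters above with $B_n\ge2$,
\[
\cR_n\asymp\min\{1,\ \varpi_{1,n}+\varpi_{2,n}\}.
\]
\end{thm}

The term $\varpi_{1,n}$ is the rate for sums in \cite[Theorems 2(i) and 7(i)]{cckk2026}. The new content of the two theorems is that the nonlinear part costs exactly $\varpi_{2,n}$. Solving $\varpi_{1,n}+\varpi_{2,n}\to0$ for $\ell$ gives the critical dimension.

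\begin{cor}\label{cor:dimension}
Fix $r$, $q>2$, $p>4/3$, $B_n=B\ge2$ and $D_n=D\ge1$, and let $w_n=\sqrt{2\ell}$. Then $\cR_n\to0$ if and only if $\log d=o(n^\gamma)$, where
\[
\gamma=\min\Big\{\frac{1-2/q}{3-2/q},\ \frac{3\bar p-4}{5\bar p-4}\Big\}.
\]
The second exponent is the smaller one exactly when $p<2/(1+1/q)$.
\end{cor}

Next we specialize to the two tail conditions of \cite{chen2018}.

\begin{cor}\label{cor:chen}
Let $r=2$ and assume (M.1).

(i) If $\E\exp(|h_m(X_1,X_2)|/B_n)\le2$ for all $m$, then $\rho^{re}(T_n,Y)\le C(\ub)B_n\ell^{3/2}\log(nd)/n^{1/2}$.

(ii) If $\|h\|_q\le B_n$ for some $q\ge2$, then $\rho^{re}(T_n,Y)\le C(\ub)B_n\ell^{3/2-1/q}/n^{1/2-1/q}$.
\end{cor}

Up to constants, the bound in (i) is at most the cube of the first term in (\ref{eqn:chen}), and the bound in (ii) is at most the $3/2$-th power of the second term. The separate conditions on third and fourth moments are no longer needed. We do not claim optimality under every such set of coordinatewise conditions. For sums, \cite{cckk2026} has $\log n$ in place of $\log(nd)$ in (i), and refines (ii) under additional fourth moment bounds.

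\begin{rmk}[The moment threshold for the rate $n^{-1/2}$]
Let $r=2$, let $g$ be bounded and fix $d$. If $d=1$, a bound on $\E|h|^{5/3}$ gives the rate $n^{-1/2}$ \cite{friedrich}, and $5/3$ cannot be lowered \cite{bgz}. Theorem \ref{thm:lower} shows that this classical result fails already for $d=2$ when $\Gamma$ is unrestricted. The exact rate under $5/3$ moments is then $n^{-3/10}$, and the rate $n^{-1/2}$ holds if and only if $p\ge2$. The mechanism is simple. If two coordinates share a linear part $L$ and have opposite remainders $\pm R$, then their maximum is $L+|R|$, so the centering of $R$ does not help. This effect is unrelated to the choice of $u$ in (H), since the kernels that exhibit it satisfy $\|h\|_p\le2+\sqrt2D_n$. \qed
\end{rmk}

\begin{rmk}[Comparison with a tail bound on the remainder]
The usual way to transfer a theorem for sums to $T_n$ combines Markov's inequality for the H\'ajek remainder with Gaussian anti-concentration. For $p\le2$, even with the sharp moment bound of Theorem \ref{thm:maximal}, this gives only $\varpi_{1,n}+\varpi_{2,n}^{p/(p+1)}$. For a bounded projection and a square-integrable kernel of fixed order, that is $n^{-1/3}$ instead of $n^{-1/2}$. The next section removes this loss. \qed
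\end{rmk}

\section{Gaussian approximation for nonlinear statistics}\label{sec:nonlinear}

In this section $X_1,\dots,X_n$ need only be independent. Let $\xi_i$ be an $\R^d$-valued function of $X_i$, let $W=\sum_i\xi_i$, $\Sigma=\Cov(W)$ and $Z\sim N(0,\Sigma)$. Assume that
\begin{equation}\label{eqn:bounded}
\E\xi_i=0,\qquad|\xi_i|_\infty\le\delta,\qquad\Sigma_{mm}=1\qquad\text{for all }i\text{ and }m.
\end{equation}
Under (\ref{eqn:bounded}), and for any rank of $\Sigma$, Theorem 1 of \cite{cckk2026} states that
\begin{equation}\label{eqn:cckk}
\rho^{re}(W,Z)\le C\,w(\Sigma)\,\delta\ell .
\end{equation}
Let $X_1',\dots,X_n'$ be an independent copy of the sample. For a statistic $\Delta=\Delta(X_1^n)$ in $\R^d$, let $\Delta^{(i)}$ be its value when $X_i$ is replaced by $X_i'$, and put
\[
V(\Delta)=\max_{1\le m\le d}\Big\{\sum_{i=1}^n(\Delta_m-\Delta_m^{(i)})^2\Big\}^{1/2}.
\]
Note that $V$ is homogeneous and subadditive in $\Delta$.

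\begin{thm}[{\bf Main result III}: a Berry--Esseen inequality for nonlinear statistics]\label{thm:nonlinear}
Under (\ref{eqn:bounded}), every statistic $\Delta$ satisfies
\[
\rho^{re}(W+\Delta,Z)\le C\big\{w(\Sigma)\,\delta\ell+w(\Sigma)\|\Delta\|_{4/3}+\|V(\Delta)\|_{4/3}\big\}.
\]
\end{thm}

This is a counterpart for hyperrectangles of the univariate inequality of Chen and Shao \cite{chenshao}. Their randomized concentration method is the starting point of the proof. The versions for convex sets in \cite{shaozhang,caiyangzhang} depend polynomially on $d$. In $V(\Delta)$ the maximum over coordinates stands outside the sum over observations, which is what yields the sharp dependence on $r$ in Theorem \ref{thm:upper}.

\section{Statistical applications}\label{sec:apps}

\subsection{Subsample aggregation}

Consider Example \ref{exmp:subsample}, and let $\underline\sigma^2=\min_m\Gamma_{mm}>0$. This quantity typically tends to zero as $r$ grows.

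\begin{cor}\label{cor:subsample}
If $\|g\|_\infty\le A_n$ and $\|h-\theta\|_2\le A_n$, then for every $2\le r\le n$,
\[
\rho^{re}(T_n,Y)\le C\,\frac{A_nw(\Gamma)\ell}{\underline\sigma\sqrt n}\le C\Big(\frac{A_n^2\ell^3}{\underline\sigma^2n}\Big)^{1/2}.
\]
\end{cor}

Under the stronger assumption $\|h-\theta\|_\infty\le A_n$, the bound in \cite[Corollary 1.2]{rs} is of order $\{A_n^2\log^5(nd)/(\underline\sigma^2n)\}^{1/4}$. When $A_n\asymp1$ and $\underline\sigma^2\asymp1/r$, Corollary \ref{cor:subsample} relaxes the resulting requirement $r\log^5(nd)=o(n)$ to $r\log^3d=o(n)$.

\subsection{Weighted Riesz energies}

\begin{cor}\label{cor:riesz}
In Example \ref{exmp:riesz}, suppose that $X_1$ has a density bounded by $\bar f$ and that (M.1) holds. If $p\in[4/3,2]$ and $\alpha p<k$, then
\[
\rho^{re}(T_n,Y)\le C(\ub,\bar f,k,\alpha,p)\,\ell^{5/2-2/p}\,n^{2/p-3/2}.
\]
\end{cor}

The Coulomb kernel in $\R^3$ has $\alpha=1$ and no third moment, so (\ref{eqn:chen}) does not apply. Corollary \ref{cor:riesz} gives the rate $\ell^{3/2}n^{-1/2}$. The kernel with $\alpha=2$ in $\R^3$ has infinite variance, and the approximation still holds when $\log d=O(n^a)$ for some $a<1/7$.

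\section{Proof of the main results}

Sections \ref{subsec:maximal} and \ref{subsec:proof-nonlinear} are independent of each other. Both are used in Section \ref{subsec:proof-GA}.

\subsection{A maximal inequality for Hoeffding components}\label{subsec:maximal}

For $I\subset[n]$ with $|I|\le r$, let $\bar h(X_I)$ denote $h$ evaluated at $X_I$, with the other $r-|I|$ arguments integrated out. For $|J|\le r$ put $h_J=\sum_{I\subset J}(-1)^{|J\setminus I|}\bar h(X_I)$. Writing $\E_i$ for integration over $X_i$, we have the standard facts
\begin{equation}\label{eqn:hoeffding}
\E_ih_J=0\ \ (i\in J),\qquad\sum_{J\subset I}h_J=\bar h(X_I)\ \ (|I|\le r),\qquad\|h_J\|_p\le2^{|J|}\|h\|_p.
\end{equation}
The Hoeffding decomposition reads
\[
U_n-\theta=\sum_{k=1}^rH_k,\qquad H_k=\binom rk\binom nk^{-1}S_k,\qquad S_k=\sum_{|J|=k}h_J.
\]

\begin{thm}[A maximal inequality for Hoeffding components]\label{thm:maximal}
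There is an absolute constant $K\ge1$ such that, if $p\in[4/3,2]$ and $\eta:=r\ell/n\le1$, then
\[
\|H_k\|_p+\|V(H_k)\|_p\le(K\eta^{1-1/p})^k\|h\|_p,\qquad k=1,\dots,r.
\]
\end{thm}

For sub-exponential kernels, a bound on $H_k$ that is geometric in $k$ is given in \cite[Lemma 2.2]{rs}. Our proof takes a different route and borrows two classical devices. One is the tensorization of a two-point inequality, as in hypercontractivity \cite{bonami}. The other is the extraction of homogeneous parts by Cauchy's formula, as in Pisier's work on $K$-convexity \cite{pisier}.

For $\kappa\ge100$ and $p\in[4/3,2]$, the function $\Psi(x)=|x|_\kappa^p$ is convex and continuously differentiable on $\C^d$, viewed as a real vector space. Let
\[
\cB(x,y)=\Psi(x+y)-\Psi(x)-\Psi'(x)y\ge0.
\]

\begin{lem}\label{lem:twopoint}
There is an absolute constant $C_0\ge2$ such that, for all $x,y\in\C^d$ and $s\in\C$ with $|s|\le1/\kappa$,
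\[
\cB(x,sy)\le C_0\kappa^{p-1}|s|^p\,\cB(x,y).
\]
\end{lem}

\begin{proof}
By continuity and homogeneity, assume that all $x_m\ne0$ and $|x|_\kappa=1$. Let $v_m=y_m/x_m$, and let $\langle\cdot\rangle$ denote the average over $m$ with the probability weights $|x_m|^\kappa$. Then
\[
|x+sy|_\kappa^\kappa=\langle|1+sv|^\kappa\rangle,\qquad\Psi'(x)y=p\,\re\langle v\rangle,\qquad t:=|y|_\kappa=\langle|v|^\kappa\rangle^{1/\kappa}.
\]
Taylor's formula gives $|1+z|^\kappa\le1+\kappa\,\re z+\frac12\kappa^2|z|^2(1+|z|)^{\kappa-2}$ for $z\in\C$. Together with $a^{p/\kappa}\le1+(p/\kappa)(a-1)$ for $a\ge0$, this yields
\begin{equation}\label{eqn:B-upper}
\cB(x,sy)\le\kappa|s|^2\big\langle|v|^2(1+|sv|)^{\kappa-2}\big\rangle.
\end{equation}

{\bf Case $t\ge9$.} Here
\[
\cB(x,y)\ge(t-1)^p-1-pt\ge\big\{(8/9)^2-9^{-4/3}-\tfrac43\,9^{-1/3}\big\}t^p\ge0.09\,t^p.
\]
Put $a=|s|t$. If $a\le1/\kappa$, then (\ref{eqn:B-upper}) and H\"older's inequality give
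\[
\cB(x,sy)\le\kappa a^2(1+a)^{\kappa-2}\le e\kappa^{p-1}a^p.
\]
If $a>1/\kappa$, then $\cB(x,sy)\le(1+a)^p-1+pa\le C(a+a^p)\le C\kappa^{p-1}a^p$. The claim follows in this case.

{\bf Case $t<9$.} Let $N=|x+y|_\kappa$ and $b=\langle|1+v|^2\rangle$. Then $b\le N^2\le100$ and $N\ge1+\re\langle v\rangle$. The second derivative of $a\mapsto a^p$ is at least $c$ on $(0,10]$. Hence
\begin{align}
\cB(x,y)&=\{N^p-1-p(N-1)\}+p\{N-1-\re\langle v\rangle\}\notag\\
&\ge c\big\{(N-1)^2+2(N-1-\re\langle v\rangle)\big\}=c\big\{\langle|v|^2\rangle+(N^2-b)\big\}.\label{eqn:B-lower}
\end{align}
The set $\{|v|\le100\}$ contributes at most $e^{100}\langle|v|^2\rangle$ to the average in (\ref{eqn:B-upper}). On its complement, $1+|sv|\le|v|/50$ and $|1+v|^2-b\ge|v|^2/4$. So the complement contributes at most
\begin{equation}\label{eqn:B-tail}
2500\cdot25^{-\kappa}\big\langle(|1+v|^2-b)_+^{\kappa/2}\big\rangle.
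\end{equation}
For $\beta\ge2$ and $a,b\ge0$ we have $(a-b)_+^\beta\le a^\beta-b^\beta-\beta b^{\beta-1}(a-b)$. Taking $\beta=\kappa/2$ and $a=|1+v|^2$ and averaging, we get
\[
\big\langle(|1+v|^2-b)_+^{\kappa/2}\big\rangle\le N^\kappa-b^{\kappa/2}\le\kappa10^\kappa(N^2-b).
\]
Thus (\ref{eqn:B-tail}) is at most $2500(N^2-b)$. By (\ref{eqn:B-upper}) and (\ref{eqn:B-lower}), $\cB(x,sy)\le C\kappa|s|^2\cB(x,y)$. Finally, $\kappa|s|^2\le\kappa^{p-1}|s|^p$ because $\kappa|s|\le1$.
\end{proof}

We apply the lemma to the generating polynomial
\[
\cP(s)=\sum_{J\subset[n],\,|J|\le r}h_J\prod_{i\in J}s_i,\qquad s\in\C^n.
\]

\begin{lem}\label{lem:polynomial}
Let $p\in[4/3,2]$, $\eta\le1$ and $s_*=(100\ell)^{-1}(2\eta/C_0)^{1/p}$. If $|s|_\infty\le s_*$, then $\|\cP(s)\|_p\le2\|h\|_p$.
\end{lem}

\begin{proof}
Assume $\|h\|_p<\infty$. Take $\kappa=100\ell$ and $\alpha=r/(50n)$, so that $s_*\le1/\kappa$ and $C_0\kappa^{p-1}s_*^p=\alpha$. Fix $i$. Whatever the other coordinates of $s$ are, we can write $\cP(s)=x+s_iy$, where $x$ and $y$ do not involve $s_i$, $x$ does not involve $X_i$, and $\E_iy=0$. By Lemma \ref{lem:twopoint},
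\[
\E_i\Psi(x+s_iy)=\Psi(x)+\E_i\cB(x,s_iy)\le\Psi(x)+\alpha\E_i\cB(x,y)=(1-\alpha)\Psi(x)+\alpha\E_i\Psi(x+y).
\]
Let $\omega_1,\dots,\omega_n$ be iid Bernoulli$(\alpha)$ variables independent of the sample. Replacing $s_i$ by $\omega_i$ for one $i$ at a time gives $\E\Psi(\cP(s))\le\E\Psi(\cP(\omega))$.

Condition on $I=\{i:\omega_i=1\}$ and use (\ref{eqn:hoeffding}). If $|I|\le r$, then $\cP(\omega)=\bar h(X_I)$ has $L^p$ norm at most $\|h\|_p$. If $|I|=j>r$, its $L^p$ norm is at most $\sum_{J\subset I}2^{|J|}\|h\|_p=3^j\|h\|_p$, and $\Prob(|I|=j)\le(en\alpha/j)^j\le(e/50)^j$. Since $|x|_\infty\le|x|_\kappa\le e^{1/100}|x|_\infty$ and $9e/50<1/2$,
\[
\|\cP(s)\|_p^p\le e^{1/50}\Big\{1+\sum_{j>r}(9e/50)^j\Big\}\|h\|_p^p\le2e^{1/50}\|h\|_p^p\le2^p\|h\|_p^p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:maximal}]
The coefficient of $z^k$ in $\cP(z,\dots,z)$ is $S_k$. Cauchy's formula on the circle $|z|=s_*$, Minkowski's inequality and Lemma \ref{lem:polynomial} give $\|S_k\|_p\le2s_*^{-k}\|h\|_p$.

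Next write $S_k-S_k^{(i)}=A_i-A_i'$, where
\[
A_i=\sum_{|J|=k,\,J\ni i}h_J,\qquad A_i'=\sum_{|J|=k,\,J\ni i}h_J^{(i)}.
\]
Fix signs $\varepsilon_1,\dots,\varepsilon_n$ and a set $I\subset[n]$. Replace $X_i$ by $X_i'$ for all $i\in I$, which preserves the law of the sample. In the resulting polynomial $\cP$, put $s_i=\varepsilon_iz_1$ for $i\in I$ and $s_i=z_2$ for $i\notin I$. The coefficient of $z_1z_2^{k-1}$ is
\[
\sum_{i=1}^n\varepsilon_i\sum_{|J|=k}\vone(J\cap I=\{i\})\,h_J^{(i)}.
\]
By Cauchy's formula in two variables, its $L^p$ norm is at most $2s_*^{-k}\|h\|_p$. Its average over all $2^n$ sets $I$ equals $2^{-k}\sum_i\varepsilon_iA_i'$. Therefore
\[
\Big\|\sum_i\varepsilon_iA_i'\Big\|_p\le2^{k+1}s_*^{-k}\|h\|_p.
\]
The same argument without the replacement gives the same bound for the $A_i$. For uniformly random signs, Khintchine's inequality gives $\max_m(\sum_iA_{im}^2)^{1/2}\le\sqrt2\,\E_\varepsilon|\sum_i\varepsilon_iA_i|_\infty$, and likewise for the $A_i'$. Hence $\|V(S_k)\|_p\le2^{k+3}s_*^{-k}\|h\|_p$. The theorem follows because $\binom rk/\binom nk\le(r/n)^k$ and $r/(ns_*)\le C\eta^{1-1/p}$.
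\end{proof}

\subsection{Proof of results in Section \ref{sec:GA}}\label{subsec:proof-GA}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $p\le2$. Dividing $h_m$ by $\Gamma_{mm}^{1/2}$ changes neither $\rho^{re}(T_n,Y)$ nor $w(\Gamma)$. It preserves (G) and (H) if $B_n$ and $D_n$ are multiplied by $1\vee\ub^{-1/2}$. So we assume $\Gamma_{mm}=1$ for all $m$. Write $T_n=L_n+R_n$, where
\[
L_n=\frac1{\sqrt n}\sum_{i=1}^ng(X_i),\qquad R_n=\frac{\sqrt n}{r}\sum_{k=2}^rH_k.
\]

{\bf Step 1: the remainder.} If $\eta=r\ell/n\ge(2K)^{-4}$, then $\varpi_{2,n}\ge(2K)^{-2}$ and there is nothing to prove. Otherwise $K\eta^{1-1/p}\le K\eta^{1/4}\le1/2$. Subtracting $\sum_iu(x_i)$ from the kernel leaves $H_k$ unchanged for $k\ge2$. Theorem \ref{thm:maximal} and (H) therefore give
\begin{equation}\label{eqn:remainder}
\|R_n\|_p+\|V(R_n)\|_p\le\frac{\sqrt n}{r}\cdot2K^2\eta^{2-2/p}\sqrt rD_n=2K^2\,\frac{\varpi_{2,n}}{w_n}.
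\end{equation}

{\bf Step 2: truncation of the linear part.} Let $\epsilon=B_n(\ell/n)^{1/2-1/q}$, so that $\varpi_{1,n}=w_n\ell^{1/2}\epsilon$. We may assume $\epsilon\le1/2$. Put
\[
\tau=B_n(n/\ell)^{1/q}=\epsilon(n/\ell)^{1/2},\qquad g'=g\,\vone(|g|_\infty\le\tau),\qquad g''=g-g'.
\]
If $q<\infty$, then $\|g''\|_2^2\le B_n^q\tau^{2-q}=\epsilon^2$. If $q=\infty$, then $g''=0$ almost surely. Write $L_n=L_n'+L_n''$ for the corresponding centered sums. Symmetrization and the subgaussian maximal inequality, applied conditionally on the sample, give the first of the bounds
\begin{equation}\label{eqn:large}
\|L_n''\|_2\le C\ell^{1/2}\epsilon,\qquad\|V(L_n'')\|_2\le2\epsilon.
\end{equation}
The second follows from $V(L_n'')^2\le n^{-1}\sum_i|g''(X_i)-g''(X_i')|_\infty^2$.

Let $\Gamma'=\Cov(g'(X_1))$. Since $g'g''^\top=0$ and $\E g'=-\E g''$,
\[
\Gamma-\Gamma'=\E[g''g''^\top]+(\E g'')(\E g'')^\top.
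\]
This matrix is positive semidefinite, with diagonal entries at most $2\epsilon^2\le1/2$. We can thus take $Y=Y'+Y''$ with independent $Y'\sim N(0,\Gamma')$ and $Y''\sim N(0,\Gamma-\Gamma')$. Then $\Gamma'_{mm}\in[1/2,1]$ and $\E|Y''|_\infty\le2\ell^{1/2}\epsilon$. By Jensen's inequality, $w(\Gamma')\le\sqrt2\,\E|Y|_\infty\le\sqrt2w_n$.

{\bf Step 3: conclusion.} Apply Theorem \ref{thm:nonlinear} to $L_n'$ after standardizing its coordinates, with $\delta=2\sqrt2\tau n^{-1/2}=2\sqrt2\epsilon\ell^{-1/2}$. For every statistic $\Delta$,
\begin{equation}\label{eqn:applied}
\rho^{re}(L_n'+\Delta,Y')\le C\{\varpi_{1,n}+w_n\|\Delta\|_{4/3}+\|V(\Delta)\|_{4/3}\}.
\end{equation}
With $\Delta=L_n''+R_n$, the bounds (\ref{eqn:remainder}) and (\ref{eqn:large}) give $\rho^{re}(T_n,Y')\le C(\varpi_{1,n}+\varpi_{2,n})$. For a fixed $y\in\R^d$, using (\ref{eqn:applied}) with $\Delta=0$ and $\Delta=y$ gives
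\[
\rho^{re}(Y'+y,Y')\le\rho^{re}(Y',L_n')+\rho^{re}(L_n'+y,Y')\le C(\varpi_{1,n}+w_n|y|_\infty).
\]
Integrating over the law of $Y''$ yields $\rho^{re}(Y,Y')\le C\varpi_{1,n}$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In view of Theorem \ref{thm:upper}, it suffices to show that $\cR_n\ge c(1\wedge\varpi_{i,n})$ for $i=1,2$. Since coordinates can be repeated, we may use kernels with at most $d$ coordinates.

{\bf Step 1: a common framework.} Let $k_0=\lfloor\frac13\log_2(4d)\rfloor\ge1$, so that $k_0\asymp\ell$ and $2^{3k_0-2}\le d$. Let $Z_1,Z_2,\dots$ be iid $N(0,1)$. Let $m$ be the largest integer in $[1,2^{k_0-1}]$ with $\E\max_{j\le m}|Z_j|\le0.8w_n$. It exists because $\sqrt{2/\pi}<0.8$. Either $m=2^{k_0-1}$ or $0.8w_n<\sqrt{2\log(2m+2)}$. In both cases $v:=\sqrt{\log(em)}\ge cw_n$.

Let $M=\max_{j\le m}Z_j$, let $t\ge0$ be its median, and put $\varphi(s)=\Prob(t-s<M\le t)$. We claim that
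\begin{equation}\label{eqn:phi}
c(1\wedge vs)\le\varphi(s)\le Cvs,\qquad s\ge0.
\end{equation}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The density $m\phi\Phi^{m-1}$ of $M$ is at most $1$ at points $x\ge\sqrt{2\log m}$. At the other points it is at most $1+\sqrt{2\log m}$, because $\phi(x)\le(1+x_+)(1-\Phi(x))$ and $m(1-\Phi)\Phi^{m-1}\le1$. This proves the upper bound. Next, $\Phi(t)^m=1/2$ implies $1/2\le m(1-\Phi(t))\le\log2$. Hence $1+t\ge cv$, and $m\phi(t)\ge c(1+t)m(1-\Phi(t))\ge cv$. Concavity of $\log\Phi$ gives $\Phi(t-s)^m\le\frac12e^{-sm\phi(t)}$, which proves the lower bound.

The observations will be $X_i=(\varepsilon_i,\zeta_i)$, where $\varepsilon_i$ is uniform on $\{\pm1\}^m$ and independent of $\zeta_i$. Let $M_n=\max_jn^{-1/2}\sum_i\varepsilon_{ij}$. The additive kernel $\sum_{i\le r}\varepsilon_i$ satisfies all four conditions, so the Kolmogorov distance between $M_n$ and $M$ is at most $\cR_n$.

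In each construction below, the largest coordinate of $T_n$ is $M_n+S$, and the largest coordinate of $Y$ has the law of $M+S'$. Here $S,S'\ge0$ are independent of $M_n$ and $M$. Comparing the distribution functions at $t$, and replacing $M_n$ by $M$ conditionally on $S$, we obtain
\begin{equation}\label{eqn:compare}
|\E\varphi(S)-\E\varphi(S')|\le2\cR_n.
\end{equation}
For $k\beta\le1$, let $Q(k,\beta)$ be the law on $\R^k$ with mass $\beta/2$ at each signed coordinate vector and mass $1-k\beta$ at the origin. Write $N=\sum_{i\le n}\zeta_i$.

{\bf Step 2: the term $\varpi_{2,n}$.} Put $k=k_0\wedge\lfloor n/r\rfloor$ and $\lambda_0=rk/n\le1$. Let $\lambda=\lambda_0$ if $p\le2$, and $\lambda=1$ if $p>2$. With $\beta=\lambda/(rk)$ we have $n\beta\ge1$ and $2k\beta\le1$. Let $\zeta_i=(\zeta_i',\zeta_i'')\sim Q(2k,\beta)$ with $\zeta_i',\zeta_i''\in\R^k$, and split $N=(N',N'')$ accordingly.

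Let $\mathcal E$ be the event that exactly one of $\zeta_1',\dots,\zeta_r'$ and exactly one of $\zeta_1'',\dots,\zeta_r''$ are nonzero. For $j\le m$ and $\sigma,\tau\in\{\pm1\}^k$ with $\tau_1=1$, define
\[
h_{j,\sigma,\tau}(X_1^r)=\sum_{i\le r}\varepsilon_{ij}+a\vone_{\mathcal E}\Big(\sum_{i\le r}\sigma^\top\zeta_i'\Big)\Big(\sum_{i\le r}\tau^\top\zeta_i''\Big),\qquad a=\sqrt rD_n\lambda^{-2/p}.
\]
There are $m2^{2k-1}\le d$ coordinates. The second summand has modulus $a\vone_{\mathcal E}$, and $\Prob(\mathcal E)\le(rk\beta)^2=\lambda^2$, so (H) holds. On $\mathcal E$ this summand is proportional to the product of the signs of two different observations, so its conditional mean given $X_1$ is zero. Thus $g_{j,\sigma,\tau}(X_1)=\varepsilon_{1j}$, the other three conditions hold, and $S'=0$.

Let $\nu$ be the number of $i\le n$ with $\zeta_i\ne0$, and let $\chi=\binom{n-\nu}{r-2}/\binom nr$. The U-statistic of the second summand equals $a\chi(\sigma^\top N')(\tau^\top N'')$. Therefore
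\[
S=\frac{\sqrt n}{r}\,a\Lambda,\qquad\Lambda=\chi|N'|_1|N''|_1.
\]
Let $\nu'$ and $\nu''$ count the $i\le n$ with $\zeta_{i1}'\ne0$ and with $\zeta_{i1}''\ne0$, respectively. Given the supports of all $\zeta_i$, the variables $N_1'$ and $N_1''$ are independent sums of $\nu'$ and $\nu''$ random signs. Also $\chi\le(r/n)^2$ whenever $\nu\ge2$. By symmetry and the inequalities of Minkowski and Khintchine,
\[
\|\Lambda\|_2\le\frac{r^2k^2}{n^2}(\E\nu'\nu'')^{1/2}\le\frac{r^2k^2\beta}{n}=\lambda_0\lambda,\qquad
\E\Lambda\ge\frac{k^2}{2}\E\big[\chi\sqrt{\nu'\nu''}\big].
\]
Let $\mathcal E_1\subset\mathcal E$ be the event that both nonzero vectors are supported on their first coordinate. Then
\[
\Prob(\mathcal E_1)=r(r-1)\beta^2(1-2\lambda/r)^{r-2}\ge r^2\beta^2/(2e^2),
\]
with the convention $0^0=1$. The fraction of $r$-subsets of the sample having the configuration $\mathcal E_1$ is $\chi\nu'\nu''$. Moreover, $\E[\sqrt{\nu'\nu''}\mid\mathcal E_1]\le\frac12\E[\nu'+\nu''\mid\mathcal E_1]\le1+n\beta\le2n\beta$. Exchangeability and Jensen's inequality now give
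\[
\E\big[\chi\sqrt{\nu'\nu''}\big]=\Prob(\mathcal E_1)\,\E\big[(\nu'\nu'')^{-1/2}\mid\mathcal E_1\big]\ge\frac{\Prob(\mathcal E_1)}{2n\beta}.
\]
Hence $\E\Lambda\ge\lambda_0\lambda/(8e^2)$, and $\Prob(\Lambda\ge c\lambda_0\lambda)\ge c$ by the Paley--Zygmund inequality. From (\ref{eqn:phi}) and (\ref{eqn:compare}) we get $\cR_n\ge c(1\wedge x)$, where
\[
x=v\,\frac{\sqrt n}{r}\,a\lambda_0\lambda=D_nvk^{1/2}\lambda_0^{3/2-2/\bar p}.
\]
If $k=k_0$, then $x\ge c\varpi_{2,n}$. If $k=\lfloor n/r\rfloor$, then $\lambda_0\ge1/2$ and $x\ge2^{-1/2}$.

{\bf Step 3: the term $\varpi_{1,n}$.} This term is shown to be sharp along suitable sequences in \cite[Theorem 7(i)]{cckk2026}. We need it for all parameter values, so we give a proof. Let $k=k_0\wedge n$ and $\zeta_i\sim Q(k,\mu/n)$, where $\mu\le1/25$ is an absolute constant chosen below. Take $h(X_1^r)=\sum_{i\le r}g(X_i)$ with
\[
g_{j,\sigma}(X_i)=\varepsilon_{ij}+a\,\sigma^\top\zeta_i\quad(j\le m,\ \sigma\in\{\pm1\}^k),\qquad
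a=\min\Big\{\frac{B_n}{2}\Big(\frac nk\Big)^{1/q},\ \frac{\sqrt n}{vk}\Big\}.
\]
There are $m2^k\le d$ coordinates. Conditions (M.1) and (H) clearly hold, and $\|g\|_q\le1+a(k/n)^{1/q}\le B_n$. With further iid standard normal variables $Z_l'$,
\[
S=an^{-1/2}|N|_1,\qquad S'=a(\mu/n)^{1/2}\sum_{l\le k}|Z_l'|.
\]
Put $x=vakn^{-1/2}\le1$. Then $w(\Gamma)\le0.8w_n+\E S'\le0.8w_n+\sqrt\mu\le w_n$, so (W) holds. We have $v\E S\le\mu x$, while concavity of $s\mapsto1\wedge s$ gives $\E(1\wedge vS')\ge\sqrt\mu\,x\,\E(1\wedge|Z_1'|)$. By (\ref{eqn:phi}) and (\ref{eqn:compare}),
\[
2\cR_n\ge(c\sqrt\mu-C\mu)x.
\]
Choose $\mu$ so small that the coefficient is positive. Finally,
\[
x=\min\big\{1,\ \tfrac12B_nvk^{1/2}(k/n)^{1/2-1/q}\big\}.
\]
This is at least $c(1\wedge\varpi_{1,n})$ if $k=k_0$, and it equals $1$ if $k=n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:chen}]
For (ii), the bound is trivial if $\ell>n$. Otherwise apply Theorem \ref{thm:upper} with $w_n=\sqrt{2\ell}$, $p=2$, $u=0$ and $D_n=B_n$. Here $\|g\|_q\le2B_n$ and $\varpi_{2,n}\le C\varpi_{1,n}$.

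For (i), the union bound gives $\Prob(|h|_\infty>B_n(\ell+s))\le e^{-s}$ for $s\ge0$. Hence $\|h\|_q\le CB_n(\ell+q)$ for all $q\ge2$. The constant in (ii) does not depend on $q$, so we may take $q=2+\log n$.
\end{proof}

\subsection{Proof of results in Section \ref{sec:nonlinear}}\label{subsec:proof-nonlinear}

\begin{proof}[Proof of Theorem \ref{thm:nonlinear}]
Write $w=w(\Sigma)$. We may assume that the norms in the bound are finite. We may also assume that $w\delta\ell$ is below a small absolute constant, so that $\delta\ell\le1$ and, by (\ref{eqn:cckk}), $\rho^{re}(W,Z)\le1/4$. Looking at a coordinate where $|\Delta|_\infty$ is attained shows that every statistic $\Delta$ satisfies
\begin{equation}\label{eqn:onesided}
\sum_{i=1}^n\big(|\Delta|_\infty-|\Delta^{(i)}|_\infty\big)_+^2\le V(\Delta)^2.
\end{equation}

{\bf Step 1: moments of $W$.} Let $z_i=W-W^{(i)}$, $\Theta_m=\sum_iz_{im}^2$ and $\Xi=\max_m|\Theta_m-2|$. Each $\Theta_m$ has mean $2$ and is a sum of independent variables in $[0,4\delta^2]$. Bernstein's inequality and the union bound give $\|\Xi\|_2\le C(\delta\ell^{1/2}+\delta^2\ell)$. Since $V(W)^2=\max_m\Theta_m$,
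\begin{equation}\label{eqn:Xi}
\|\Xi\|_2\le C\delta\ell,\qquad\|V(W)\|_4\le C.
\end{equation}
By Markov's inequality for $|Z|_\infty$, we have $\Prob(|W|_\infty>4w)\le1/2$. Thus $|W|_\infty^2$ has a median at most $16w^2$. The Efron--Stein inequality and (\ref{eqn:onesided}) give
\[
\Var(|W|_\infty^2)\le\sum_i\E\big(|W|_\infty^2-|W^{(i)}|_\infty^2\big)_+^2\le4\|W\|_4^2\|V(W)\|_4^2.
\]
A mean and a median differ by at most one standard deviation. Hence $\|W\|_4^2\le16w^2+4\|W\|_4\|V(W)\|_4$, and so
\begin{equation}\label{eqn:W4}
\|W\|_4\le Cw.
\end{equation}

{\bf Step 2: a monotone vector field.} Fix $A\in\mathcal A^{re}$ other than $\emptyset$ and $\R^d$. Replace every vector $x$ by the list of those $\pm x_m$ on which $A$ places a finite upper bound. This does not increase supremum norms, $V$ or $\Xi$. So (\ref{eqn:onesided})--(\ref{eqn:W4}) remain valid, and
\[
A=\{x:M(x)\le0\},\qquad M(x)=\max_m(x_m-y_m),
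\]
with at most $2d$ coordinates and finite $y_m$. Put $S=|\Delta|_\infty$. Then
\begin{equation}\label{eqn:strip}
|\Prob(W+\Delta\in A)-\Prob(W\in A)|\le\Prob(|M(W)|\le S).
\end{equation}
As in \cite{cck2017,chen2018}, we use the smooth maximum $F(x)=\delta\log\sum_me^{(x_m-y_m)/\delta}$. It is convex and $M\le F\le M+\delta\ell$. Its gradient $\pi(x)$ is a probability vector, and its Hessian is $\delta^{-1}\{\mathrm{diag}(\pi)-\pi\pi^\top\}$. For $|z|_\infty\le2\delta$,
\begin{equation}\label{eqn:stable}
|F(x+z)-F(x)|\le2\delta,\qquad e^{-4}\pi_m(x)\le\pi_m(x+z)\le e^4\pi_m(x).
\end{equation}
For $s\ge0$ define
\[
\psi_s(t)=\min\{(t+s+3\delta)_+,\ 2s+\delta\ell+6\delta\},\qquad G_s(x)=\psi_s(F(x))\,\pi(x).
\]
Then $0\le\psi_s\le2s+7\delta\ell$ and $|\psi_s-\psi_{s'}|\le2|s-s'|$. Since $\psi_s$ is nonnegative and nondecreasing, $G_s$ is the gradient of a convex function. Therefore
\[
Q_i(s):=z_i^\top\{G_s(W)-G_s(W^{(i)})\}\ge0.
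\]
Suppose that $|M(W)|\le s$. On the segment from $W^{(i)}$ to $W$, the values of $F$ then lie in $[-s-2\delta,\,s+\delta\ell+2\delta]$, where $\psi_s'=1$ and $\psi_s\ge\delta$. On this segment,
\[
z_i^\top(\nabla G_s)z_i=(\pi^\top z_i)^2+\frac{\psi_s(F)}{\delta}\Big\{\sum_m\pi_mz_{im}^2-(\pi^\top z_i)^2\Big\}\ge\sum_m\pi_mz_{im}^2.
\]
No products of distinct coordinates remain on the right, which is why correlations play no role. Let $\bar S_i=S\vee S^{(i)}$. Integrating along the segments and using (\ref{eqn:stable}), we obtain
\begin{equation}\label{eqn:Q-lower}
e^4\sum_iQ_i(\bar S_i)\ge\vone(|M(W)|\le S)\sum_m\pi_m(W)\Theta_m\ge2\cdot\vone(|M(W)|\le S)-\Xi.
\end{equation}

{\bf Step 3: exchangeability.} The copy of $\xi_i$ computed from $X_i'$ is centered and independent of $(W,S)$. Thus $\E[\xi_i^\top G_S(W)]=\E[z_i^\top G_S(W)]$. Exchanging $X_i$ and $X_i'$ swaps $(W,S)$ with $(W^{(i)},S^{(i)})$, changes the sign of $z_i$ and fixes $\bar S_i$. It follows that
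\begin{align*}
2\E[W^\top G_S(W)]&=\sum_i\E\big[z_i^\top\{G_S(W)-G_{S^{(i)}}(W^{(i)})\}\big]\\
&=\sum_i\E Q_i(\bar S_i)+2\sum_i\E\big[z_i^\top\{G_{\bar S_i}(W^{(i)})-G_{S^{(i)}}(W^{(i)})\}\big].
\end{align*}
For the second line, note that the exchange maps $z_i^\top\{G_S(W)-G_{\bar S_i}(W)\}$ to the last integrand. By (\ref{eqn:stable}), the Cauchy--Schwarz inequality and (\ref{eqn:onesided}),
\begin{align*}
\sum_i\big|z_i^\top\{G_{\bar S_i}(W^{(i)})-G_{S^{(i)}}(W^{(i)})\}\big|
&\le2e^4\sum_m\pi_m(W)\sum_i|z_{im}|(S-S^{(i)})_+\\
&\le2e^4V(W)V(\Delta).
\end{align*}
Combining the last two displays with (\ref{eqn:Q-lower}) gives the randomized concentration inequality
\[
\Prob(|M(W)|\le S)\le C\big\{\E[|W|_\infty(S+\delta\ell)]+\E[V(W)V(\Delta)]+\E\Xi\big\}.
\]
By H\"older's inequality, (\ref{eqn:Xi}) and (\ref{eqn:W4}), the right-hand side is at most
\[
C\{w\delta\ell+w\|\Delta\|_{4/3}+\|V(\Delta)\|_{4/3}\}.
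\]
The theorem now follows from (\ref{eqn:strip}) and (\ref{eqn:cckk}).
\end{proof}

\subsection{Proof of results in Section \ref{sec:apps}}

\begin{proof}[Proof of Corollary \ref{cor:subsample}]
Orthogonality of the Hoeffding components gives $r\underline\sigma^2\le\Var(h_m)\le A_n^2$. Apply Theorem \ref{thm:upper} to the kernel $(h-\theta)/\underline\sigma$ with $\ub=1$, $q=\infty$, $p=2$, $u=0$, $w_n=w(\Gamma)\vee1$, $B_n=A_n/\underline\sigma$ and $D_n=B_n/\sqrt r\ge1$. Then $\varpi_{1,n}=\varpi_{2,n}=B_nw_n\ell/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:riesz}]
Since $\alpha p<k$,
\[
\sup_x\E|x-X_1|^{-\alpha p}\le1+\bar f\int_{|y|\le1}|y|^{-\alpha p}\,dy<\infty.
\]
So $\|g\|_\infty$ and $\|h\|_p$ are bounded in terms of $\bar f$, $k$, $\alpha$ and $p$. Apply Theorem \ref{thm:upper} with $r=2$, $q=\infty$ and $w_n=\sqrt{2\ell}$. If $\ell\le n$, then $\varpi_{1,n}$ is at most a constant multiple of $\varpi_{2,n}$. If $\ell>n$, the claim is trivial.
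\end{proof}

\begin{thebibliography}{99}

\bibitem{bgz} Bentkus, V., G\"otze, F. and Zitikis, R. (1994). Lower estimates of the convergence rate for $U$-statistics. \emph{Ann. Probab.} {\bf 22} 1707--1714.

\bibitem{bonami} Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} {\bf 20} 335--402.

\bibitem{caiyangzhang} Cai, Z.-J., Yang, J.-C. and Zhang, Z.-S. (2026). Improved Berry--Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022.

\bibitem{chenshao} Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} {\bf 13} 581--599.

\bibitem{chen2018} Chen, X. (2018). Gaussian and bootstrap approximations for high-dimensional U-statistics and their applications. \emph{Ann. Statist.} {\bf 46} 642--678. arXiv:1610.00032.

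\bibitem{chenkato2019} Chen, X. and Kato, K. (2019). Randomized incomplete $U$-statistics in high dimensions. \emph{Ann. Statist.} {\bf 47} 3127--3156.

\bibitem{cck2017} Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} {\bf 45} 2309--2352.

\bibitem{cckk2022} Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} {\bf 50} 2562--2586.

\bibitem{cckk2026} Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, version of 12 December 2026.

\bibitem{friedrich} Friedrich, K. O. (1989). A Berry--Esseen bound for functions of independent random variables. \emph{Ann. Statist.} {\bf 17} 170--183.

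\bibitem{gaozhang} Gao, Z. and Zhang, W. (2026). Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221.

\bibitem{imaikoike} Imai, S. and Koike, Y. (2025). Gaussian approximation for high-dimensional $U$-statistics with size-dependent kernels. arXiv:2504.10866.

\bibitem{lopesmasini} Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

\bibitem{minskeryao} Minsker, S. and Yao, S. (2026). Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.

\bibitem{pisier} Pisier, G. (1982). Holomorphic semi-groups and the geometry of Banach spaces. \emph{Ann. of Math.} {\bf 115} 375--392.

\bibitem{rs} Ritzwoller, D. M. and Syrgkanis, V. (2026). Order-explicit linearization of high-dimensional $U$-statistics. arXiv:2405.07860, version of 15 July 2026.

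\bibitem{shaozhang} Shao, Q.-M. and Zhang, Z.-S. (2022). Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli} {\bf 28} 1548--1576.

\bibitem{sck2019} Song, Y., Chen, X. and Kato, K. (2019). Approximating high-dimensional infinite-order $U$-statistics: statistical and computational guarantees. \emph{Electron. J. Stat.} {\bf 13} 4794--4848.

\end{thebibliography}

\end{document}
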